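# Noiseless Identifiability of Off-the-grid Time and Frequency Shifts with Multiple Measurement Vectors: Constructions and Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many noiseless samples determine $s$ off-grid time-frequency shifts of a known periodic band-limited probe, when each of $R$ antennas records an odd number $L$ of samples. Safari, Daei and Haddadi recover separated shifts by convex programming, with $L$ linear in $s$ up to logarithms. For unique identification we remove both the separation and the logarithms.

For any fixed shifts, a complex Gaussian probe and almost all amplitudes, $L>s(1+1/R)$ and $L\ge s+2$ suffice almost surely. This is sharp to within one sample. We then construct a single probe that identifies every scene whose amplitudes are in general position, provided that $L>2s(1+1/R)-R$ and $L\ge 2s+3$. Among probes that have a zero, it is exactly optimal for $R=1$, where the threshold is $4s+1$, and for $R(R+3)>2s$. With one antenna, no probe identifies all scenes from fewer than $3s$ samples, although $2s$ suffice on the grid. A real Gaussian probe almost surely identifies all scenes when $L>45s$. We make no claim about noise or running time.

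## 1. Introduction

Radar imaging and channel sounding both require the delays and Doppler shifts of a few propagation paths, and these parameters do not lie on a grid. If a known waveform $x$ is reflected by $s$ targets and received by $R$ antennas, the array observes

$$y_m(t)=\sum_{j=1}^s b_{jm}\,x(t-\bar\tau_j)\,e^{i2\pi\bar\nu_jt},\qquad m=1,\dots,R. \tag{1}$$

Taking $L=2N+1$ samples at each antenna gives multiple measurement vectors (MMVs) with common shifts.

Safari, Daei and Haddadi [1] analyse atomic norm minimization for this model, with a real Gaussian probe and random amplitude directions. Their theorem gives recovery with probability $1-\delta$ if the normalized shifts are $2.38/N$ apart and

$$L\gtrsim s\log^2\frac{sL}{\delta}\Big(1+\frac1R\log\frac L\delta\Big).$$

In this work we study how far these requirements can be lowered when the decoder is unrestricted. The answer depends on the order of quantifiers.

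If the shifts are fixed before a complex Gaussian probe is drawn, and the amplitudes are generic, the threshold is $s(1+1/R)$ to within one sample. No separation is needed (Theorem 1).

If one probe must serve every scene, leaving the grid has a cost. With one antenna every probe needs $3s$ samples, and every probe with a zero needs $4s+1$ (Theorem 3). A truncated theta function attains the second bound. For amplitudes in general position, its requirement falls to $2s+3$ once there are about $\sqrt{2s}$ antennas (Theorem 2). The random probe of [1] almost surely serves every scene when $L>45s$ (Theorem 4).

### 1.1. Related Works and Key Differences

The sampled model is that of Heckel, Morgenshtern and Soltanolkotabi [2], who treat $R=1$. Their guarantee, like that of [1], needs separation and logarithmic factors. In return, it concerns a convex program, whereas ours concern uniqueness only.

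On the grid, any $L$ shifts of a generic probe are linearly independent. This is due to Lawrence, Pfander and Walnut [3] for prime $L$ and to Malikiosis [4] in general. It implies that $2s$ samples identify all on-grid scenes. Our Lemma 1 extends this independence to each fixed off-grid set, using Malikiosis's idea of isolating a monomial of least second moment. His explicit window also has quadratic exponents, like ours. Theorem 3 shows, however, that no probe has this property for all off-grid sets at once when $L\ge5$.

For other acquisition models, Bajwa, Gedalyahu and Eldar [5] identify underspread systems with a time-bandwidth product quadratic in $s$. Harms, Bajwa and Calderbank [6] use several chirps, and Aubel and Bölcskei [7] give density criteria on the real line. For a Gaussian pulse, Prony's method needs only $2s$ samples [8]. That pulse is neither periodic nor band-limited, and Theorem 3 excludes this rate in the model of [1, 2].

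Dimension counting for arrays goes back to Wax and Ziskind [9]. The difficulty in Theorem 1 is that the support is arbitrary and the family of atoms has short linear dependencies. The usual spark-and-rank criterion [10] would save our probe only two samples per antenna, far less than Theorem 2 does.

The inequality behind Theorem 2 says that a Brill–Noether number is nonnegative. Without truncation, our atoms describe a ruled surface over an elliptic curve, of the kind that Farkas and Tarasca [11] use to produce Brill–Noether general curves. Their theorem concerns general curves and a non-torsion bundle, and does not apply here. Our direct proof ends with a root count modelled on the Plücker argument of Eisenbud and Harris [12]. Theorem 4 combines a tangent-space argument known from tensor rank theory [13] with operator scaling [14].

### 1.2. Notations

We write $\omega=e^{i2\pi/L}$, $\mathbb C^*=\mathbb C\setminus\{0\}$ and $f(k)=k(k-1)/2$, and $\mathbb T$ denotes the unit circle. Note that $f(k+l)=f(k)+f(l)+kl$. Dimensions of linear spaces are complex, and dimensions of semialgebraic sets are real. We use the standard dimension theory of semialgebraic sets and the analytic curve selection lemma [15].

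## 2. System Model and Identifiability

Let $L=2N+1\ge3$. As in [1, 2], with time measured in samples, a probe is

$$x(t)=X(e^{i2\pi t/L}),\qquad X(u)=\sum_{k=-N}^N\xi_ku^k .$$

Its samples $x(-N),\dots,x(N)$ are an invertible linear image of $\xi\in\mathbb C^L$. We say that the probe *has a zero* if $X$ vanishes somewhere on $\mathbb T$.

Encode a normalized shift $(\tau,\nu)$ by $(z,w)=(e^{i2\pi\nu},e^{-i2\pi\tau})\in\mathbb T^2$. Its atom $\mathbf a(z,w)\in\mathbb C^L$ has entries

$$\mathbf a(z,w)_p=e^{i2\pi p\nu}x(p-L\tau)=z^pX(\omega^pw),\qquad |p|\le N. \tag{2}$$

This is the vector $\mathbf{Ga}(\mathbf r)$ of [1]. The last expression also defines atoms for $(z,w)\in(\mathbb C^*)^2$. For a finite set $Z$ of shifts, $A_Z$ is the matrix whose columns are their atoms.

A *scene* is a finite set $S\subset\mathbb T^2$ together with a matrix $B\in\mathbb C^{S\times R}$ that has no zero row. It produces the data $Y=A_SB$. The scene is *identifiable* if no other scene with at most $|S|$ shifts produces $Y$.

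The amplitudes are in *general position* if any $\min(R,|S|)$ rows of $B$ are linearly independent. This always holds for $R=1$. It holds almost surely for the random directions of [1], whatever the magnitudes.

A probe is *$(s,R)$-universal* if every scene with at most $s$ shifts and amplitudes in general position is identifiable.

## 3. Main Results

**Theorem 1.**

(a) *Let $S\subset\mathbb T^2$ be any set of $s$ shifts, and suppose that*
$$L>s\Big(1+\frac1R\Big),\qquad L\ge s+2.$$
*Then $(S,B)$ is identifiable for almost every $(\xi,B)\in\mathbb C^L\times\mathbb C^{s\times R}$.*

(b) *If $L<s(1+1/R)$, then for every probe, almost no scene with $s$ shifts is identifiable.*

Proof. See Appendix 6.1.

**Remark** (Sharpness). The two parts differ by at most one sample. They match when $R<s$ and $R\nmid s$. The proof of (a) uses the fact that the probe is complex.

**Remark** (MUSIC). If $B$ has rank $s$, then $Y$ and $A_S$ have the same range. By Lemma 3, for $L\ge s+2$ and almost every complex probe, the shifts whose atoms lie in this range are exactly those of $S$. Noiseless MUSIC is therefore exact without separation.

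We now turn to universal probes. Define

$$X_q(u)=\sum_{k=-N+1}^{N}q^{k(k-1)/2}u^k. \tag{3}$$

The terms $k$ and $1-k$ cancel at $u=-1$, so this probe has a zero.

**Theorem 2.** *For each $L$ there is $q_0>0$ such that, for $0<q<q_0$, the probe (3) is $(s,R)$-universal whenever*
$$L>2s\Big(1+\frac1R\Big)-R,\qquad L\ge2s+3. \tag{4}$$

Proof. See Appendix 6.3. The proof gives no numerical value for $q_0$.

**Theorem 3.** *Suppose that a probe is $(s,R)$-universal. Then:*

(i) *$L\ge2s-R+1$.*

(ii) *If the probe has a zero, then $L\ge2s+3$. If moreover $R=1$, then $L\ge4s+1$.*

(iii) *If $R=1$, then $L\ge3s$.*

Proof. See Appendix 6.4.

**Remark** (Optimality of the construction). Since $L$ is odd, (4) reads $L\ge4s+1$ for $R=1$. It reads $L\ge2s+3$ for $R(R+3)>2s$. Both match (ii). By (i), the construction is also asymptotically optimal among all probes when $R\to\infty$ and $R=o(s)$.

The real Gaussian probe of [1] changes sign with probability at least $1-2^{1-L}$, and then (ii) applies to it. The next result matches this bound in order.

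**Theorem 4.** *Let $L>45s$. For all $\xi$ outside a proper algebraic subset of $\mathbb C^L$, the atoms of any $2s$ distinct shifts are linearly independent. Hence, for a real or complex Gaussian probe, almost surely all scenes with at most $s$ shifts are identifiable, for every $R$.*

Proof. See Appendix 6.5.

Theorem 2 rests on the following bound on the number of linear relations among atoms. It is proved in Appendix 6.2.

**Proposition 1.** *For each $L$ and all sufficiently small $q>0$, the probe (3) has the following property. If $Z\subset\mathbb T^2$ has $n\le L-2$ points and $\dim\ker A_Z\ge r\ge1$, then*
$$(r+1)n\ge r(L+r). \tag{5}$$

With $g=L-1$, inequality (5) is the Brill–Noether condition $g-(r+1)(g-n+r)\ge0$.

## 4. Numerical Illustration

The table gives the least odd $L$ meeting each condition for $s=100$. The entries are evaluations of the bounds, not simulations.

| $R$ | 1 | 2 | 3 | 7 | 13 |
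|---|---|---|---|---|---|
| Fixed shifts, necessary and sufficient (Theorem 1) | 201 | 151 | 135 | 115 | 109 |
| Universal, sufficient (Theorem 2) | 401 | 299 | 265 | 223 | 203 |
| Universal, necessary for a probe with a zero | 401 | 203 | 203 | 203 | 203 |
| Universal, necessary for any probe | 301 | 199 | 199 | 195 | 189 |

## 5. Conclusion

Noiseless identification needs neither separation nor logarithmic oversampling. For fixed shifts, a generic complex probe and generic amplitudes, the benefit of $R$ antennas is now known to within one sample. For universal probes with a zero, the threshold is exact for $R=1$ and for $R(R+3)>2s$. Intermediate $R$, the gap between $3s$ and $4s+1$ for zero-free probes, and efficient decoding at these rates remain open.

## 6. Appendix

### 6.1. Proof of Theorem 1

#### 6.1.1. Showing that fixed shifts are generically independent

**Lemma 1.** *For any set $Z\subset(\mathbb C^*)^2$ of $L$ points, $\det A_Z$ is a nonzero polynomial in $\xi$.*

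*Proof.* Put $\mathbf v(\zeta)=(\zeta^p)_{|p|\le N}$, so that $\mathbf a(z,w)=\sum_k\xi_kw^k\mathbf v(z\omega^k)$. Then
$$\det A_Z=\sum_{\kappa\in\{-N,\dots,N\}^L}\ \prod_j\xi_{\kappa_j}w_j^{\kappa_j}\cdot\det[\mathbf v(z_j\omega^{\kappa_j})]_j .$$
The last determinant is nonzero exactly when the numbers $z_j\omega^{\kappa_j}$ are distinct. Call such $\kappa$ admissible. Admissible vectors exist because each coset of $\langle\omega\rangle$ has $L$ elements. Call an admissible $\kappa$ optimal if it minimizes $\sum\kappa_j^2$ and, subject to that, $\sum\kappa_j$. A *block* is a maximal set of indices with equal $z_j$.

We claim that the optimal $\kappa$ is unique up to permutations within blocks, and takes consecutive values on each block. The optimization splits over cosets, so consider one coset. Write $z_j=\zeta\omega^{h_j}$ with $0\le h_1\le\dots\le h_n<L$, and extend by $h_{j+n}=h_j+L$ and $\kappa_{j+n}=\kappa_j$. Admissibility means that the integers $\sigma_j=h_j+\kappa_j$ are distinct.

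Suppose $h_i<h_j$ and $\sigma_i>\sigma_j$. Exchange $\sigma_i$ and $\sigma_j$ in every period. This replaces $\kappa_i,\kappa_j$ by two values strictly between them with the same sum, which lowers $\sum\kappa_j^2$. So for optimal $\kappa$, sorting within blocks makes $\sigma$ increasing.

Let $\kappa,\kappa'$ be optimal and sorted. Their entrywise minimum and maximum also give increasing sequences, so both are admissible. Their sums of squares have the same total as those of $\kappa$ and $\kappa'$, so both minimize $\sum\kappa_j^2$. Minimality of $\sum\kappa_j$ then forces $\min(\kappa,\kappa')=\kappa=\kappa'$.

Finally, suppose $\kappa_{j+1}\ge\kappa_j+2$ within a block. Moving the entry of larger modulus one step towards the other keeps $\sigma$ increasing and lowers the sum of squares. This proves the claim.

A monomial in $\xi$ determines both sums, so only optimal vectors contribute to the optimal monomial. Its coefficient is a nonzero Vandermonde factor times the product over blocks of $\det[w_j^{\kappa_i}]$. Within a block the $w_j$ are distinct and the exponents are consecutive. Hence the coefficient is nonzero. ∎

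#### 6.1.2. Showing that a span contains no spurious atom

Call $\xi$ *regular* if all $\xi_k\ne0$, the $2N$ roots of $X$ have distinct moduli, and no two moduli, equal or not, have product $1$. Regular probes form an open set of full measure in $\mathbb C^L$.

**Lemma 2.** *Let $\xi$ be regular. A subspace of dimension at most $L-2$ contains the atoms of only finitely many points of $(\mathbb C^*)^2$. A subspace of dimension $L-1$ contains the atoms of only finitely many points of $\mathbb T^2$.*

*Proof.* Let $\lambda\in\mathbb C^L$ be nonzero, with first and last nonzero entries at $p_0$ and $p_1$. Consider the polynomial
$$g_\lambda(z,w)=z^{-p_0}w^N\sum_p\lambda_pz^pX(\omega^pw).$$
Let $h$ be an irreducible factor, with lowest and highest $z$-coefficients $h_0(w)$ and $h_1(w)$. These divide $w^NX(\omega^{p_0}w)$ and $w^NX(\omega^{p_1}w)$ respectively. Since $\deg g_\lambda(0,\cdot)=2N=\deg_wg_\lambda$, we have $\deg h_0=\deg_wh$.

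This degree is positive. Otherwise $g_\lambda(z_0,\cdot)\equiv0$ for some $z_0\neq0$. Then $\sum_p\lambda_pz_0^p\omega^{pk}=0$ for all $k$, so $\lambda=0$.

Thus $h_0$ has a root $\beta$, and $\omega^{p_0}\beta$ is a root of $X$. The roots have distinct moduli, so $h$ determines $p_0$. A subspace of codimension at least two is annihilated by vectors $\lambda,\lambda'$ with different values of $p_0$. Then $g_\lambda$ and $g_{\lambda'}$ are coprime and have finitely many common zeros. This proves the first statement.

For the second, suppose that $h$ has infinitely many zeros on $\mathbb T^2$. It shares them with $z^{\deg_zh}w^{\deg_wh}\,\overline{h(1/\bar z,1/\bar w)}$, so the two polynomials are proportional. Hence $h_1(1/\bar\beta)=0$. Then $X$ has roots of moduli $|\beta|$ and $1/|\beta|$, contrary to regularity. ∎

Call $Z\subset\mathbb T^2$ *rigid* if $A_Z$ is injective and its range contains no atom of a point of $\mathbb T^2\setminus Z$.

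**Lemma 3.** *Each $Z\subset\mathbb T^2$ with $|Z|\le L-2$ is rigid for almost every $\xi\in\mathbb C^L$.*

*Proof.* By Lemma 1, the regular $\xi$ with $A_Z$ injective form an open set $\Omega$ of full measure. Let $\mathcal W$ be the set of $(\xi,z,w)\in\Omega\times((\mathbb C^*)^2\setminus Z)$ with $\mathbf a(z,w)\in\operatorname{ran}A_Z$. It is a complex analytic set, and its fibres over $\Omega$ are finite by Lemma 2. So it is a countable union of connected complex manifolds of complex dimension at most $L$.

If $(z,w)$ is constant on one of these manifolds, the projection of that manifold to $\Omega$ is null by Lemma 1. Otherwise, by the open mapping theorem, $|z|^2-1$ or $|w|^2-1$ is a nonzero real analytic function on it. The part where $(z,w)\in\mathbb T^2$ then has zero $2L$-dimensional measure, and so does its projection. ∎

#### 6.1.3. Counting the competing scenes

For $0\le e\le L-2-s$, let $\mathcal E_e$ be the family of $e$-point sets $T\subset\mathbb T^2\setminus S$ for which $S\cup T$ is not rigid. By Lemma 3 and Fubini's theorem, for almost every $\xi$ the family $\mathcal E_0$ is empty and the others are null. They are semialgebraic, so $\dim\mathcal E_e\le2e-1$. Fix a regular $\xi$ with this property.

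Suppose that $(S',B')\ne(S,B)$ gives the same data and $|S'|\le s$. Write $\operatorname{rank}A_{S\cup S'}=s+e$. The columns of $B$ lie in
$$K(S')=\{b\in\mathbb C^s: A_Sb\in\operatorname{ran}A_{S'}\},$$
which has dimension $\operatorname{rank}A_{S'}-e\le s-e$. In particular $e<s$.

Let $\mathcal F_e$ be the semialgebraic family of sets $S'$ that occur in this way for some $B$. The corresponding matrices $B$ form a set of dimension at most $\dim\mathcal F_e+2R(s-e)$. It therefore suffices to show that $\dim\mathcal F_e<2Re$. Choose $T\subset S'\setminus S$ with $|T|=e$ and $\operatorname{ran}A_{S\cup T}=\operatorname{ran}A_{S\cup S'}$.

- **Case $s+e\le L-2$.** If $S\cup T$ were rigid, then $S'\subset S\cup T$, and injectivity would make the two scenes equal. So $T\in\mathcal E_e$. By Lemma 2, each $T$ allows finitely many $S'$. Hence $\dim\mathcal F_e\le2e-1$, and $\mathcal F_0$ is empty.
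- **Case $s+e=L-1$.** Here $e\ge1$, and Lemma 2 gives $\dim\mathcal F_e\le2e$. Also $R\ge2$, since $R=1$ would give $L>2s$ and thus $e\ge s$.
- **Case $s+e=L$.** Here $\dim\mathcal F_e\le2s<2R(L-s)$.

This proves (a).

For (b), the identifiable scenes form a semialgebraic subset of $(\mathbb T^2)^s\times\mathbb C^{s\times R}$ on which the data map is finite-to-one. Its dimension is therefore at most $2RL$, which is less than $2s(R+1)$. ∎

### 6.2. Proof of Proposition 1

We let $q\to0$ and show that the relations among the atoms converge to exponential polynomials with $L$ consecutive zeros. We then bound the complexity of these limits from above and below. The shifts may move and collide as $q\to0$.

#### 6.2.1. Passing to power series

Suppose that some pair $(n,r)$ violating (5) occurs for arbitrarily small $q$. Curve selection gives an analytic arc $(q(t),Z(t))$ of such configurations for $t>0$, with $q(0)=0$. After reparametrization, $q$ is an even power of $t$.

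We work over the complete field $\mathbb K=\mathbb C((t))$, with the valuation normalized by $\operatorname{val}q=1$. The points $(z_j,w_j)\in\mathbb K^2$ are distinct, their coordinates have valuation $0$, and $\dim_{\mathbb K}\ker A_Z\ge r$.

The valuation of a sequence is the least valuation of its entries. For valuation at least $0$, a tilde denotes *reduction*, that is, setting $t=0$. Write $z_j=\tilde z_j\eta_j$, so that $\tilde\eta_j=1$.

**Lemma 4.** *Let $g(p)=\sum_\alpha\alpha^pg_\alpha(p)$, $p\in\mathbb Z$, where $\alpha$ runs over finitely many elements of $\mathbb C^*$ and each $g_\alpha$ is a $\mathbb K$-linear combination of the sequences $\eta_j^p$. Then $\operatorname{val}g=\min_\alpha\operatorname{val}g_\alpha$. If this is at least $0$, each $\tilde g_\alpha$ is a polynomial in $p$.*

*Proof.* Let $\sigma$ be the shift in $p$. Each $g_\alpha$ is annihilated by $\prod_j(\sigma-\eta_j)$. If $\operatorname{val}g_\alpha\ge0$, its reduction is annihilated by $(\sigma-1)^n$, so it is a polynomial. Now scale so that $\min_\alpha\operatorname{val}g_\alpha=0$. Exponential polynomials with distinct bases are independent, so $\tilde g\neq0$. ∎

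For $c\in\mathbb K^n$ and $p,k\in\mathbb Z$, define the moments and the untruncated response
$$M(p,k)=\sum_jc_jz_j^pw_j^k,\qquad y(p)=\sum_{k\in\mathbb Z}q^{f(k)}\omega^{pk}M(p,k).$$
For $|p|\le N$, the terms with $-N<k\le N$ sum to $(A_Zc)_p$.

Grouping terms by the value $\alpha=\tilde z_j\omega^k$ gives $y(p)=\sum_\alpha\alpha^py_\alpha(p)$, in the form required by Lemma 4. For $\zeta\in\mathbb C^*$, let $\mathcal P_\zeta$ be the set of pairs $(j,h)$ with $h\in\mathbb Z$ and $\tilde z_j=\zeta\omega^h$. Put $u_{jh}=w_jq^{-h}$. Then
$$y_{\zeta\omega^m}(p)=\sum_{\mathcal P_\zeta}c_j\eta_j^pw_j^{m-h}q^{f(m-h)}=q^{f(m)}\sum_{\mathcal P_\zeta}c_j\eta_j^pw_j^{-h}q^{f(-h)}u_{jh}^m. \tag{6}$$
Let $n_\zeta$ be the number of $j$ with $\tilde z_j\in\zeta\langle\omega\rangle$. Any $L$ consecutive values of $h$ account for exactly $n_\zeta$ pairs.

#### 6.2.2. Showing that the truncation is negligible

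**Lemma 5.** *If $c\ne0$, then $\operatorname{val}y\le\operatorname{val}M+f(N)$.*

*Proof.* Distinct characters of $\mathbb Z^2$ are independent, so $M\neq0$. Scale so that $\operatorname{val}M=0$. By Lemma 4, applied for each $k$, there are $\zeta$ and $p$ such that the sequence
$$F_0(m)=\sum_{\tilde z_j=\zeta}c_j\eta_j^pw_j^m$$
has valuation $0$. Let $n_0$ be the number of terms in this sum. The nonzero sequence $\tilde F_0$ obeys a recurrence of order $n_0$ with nonzero extreme coefficients. So it does not vanish at $n_0$ consecutive integers.

Put $F(m)=q^{-f(m)}y_{\zeta\omega^m}(p)$. Lemma 4 gives $\operatorname{val}F(m)\ge\operatorname{val}y-f(m)$. By (6), $F$ is a sum of geometric sequences with ratios $u_{jh}$, and those with $h=0$ sum to $F_0$. We remove the others with the filter
$$\Pi(u)=\prod_{h>0}\Big(1-\frac u{u_{jh}}\Big)\prod_{h<0}\Big(1-\frac{u_{jh}}u\Big)=\sum_{i\in\mathbb Z}\pi_iu^i,$$
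where the products run over $\mathcal P_\zeta$.

List the values of $h$ in $\mathcal P_\zeta$, with multiplicity, as a nondecreasing sequence $(h_i)_{i\in\mathbb Z}$ with $h_1=\dots=h_{n_0}=0$. Then $h_{i+n_\zeta}=h_i+L$. Define $G(0)=0$ and $G(i)-G(i-1)=h_i$. The function $G$ is convex, nonnegative, and zero on $[0,n_0]$.

Expanding the product gives $\operatorname{val}\pi_i\ge G(n_0+i)$ for $i\ge0$, and $\operatorname{val}\pi_i\ge G(i)$ for $i\le0$. Hence
$$\operatorname{val}\pi_i\ge G(i+l)\qquad(0\le l\le n_0).$$
Also $\tilde\pi_0=1$, and $\tilde\pi_i=0$ for $i\neq0$.

Since $G(i)\sim Li^2/(2n_\zeta)$ and $n_\zeta<L$, we have $G(i)-f(m+i)\to\infty$ as $|i|\to\infty$. The term of $\sum_i\pi_iF(m+i)$ indexed by $i$ and $(j,h)$ has valuation at least
$$\operatorname{val}c_j+G(i)-f(m+i)+f(m+i-h).$$
So the double sum converges and may be rearranged. As $\Pi(u_{jh})=0$ for $h\ne0$, we obtain
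$$\sum_i\pi_iF(m+i)=\sum_i\pi_iF_0(m+i).$$
The right side reduces to $\tilde F_0(m)$. Given $m$, apply this identity at a point $m+l$ with $0\le l<n_0$ and $\tilde F_0(m+l)\ne0$. It follows that
$$\operatorname{val}y\le\max_{i\in\mathbb Z}\,[f(m+i)-G(i)]\qquad\text{for every }m. \tag{7}$$

It remains to choose $m$. Let $i(m)$ be the largest maximizer in (7). The increment of the bracket from $i-1$ to $i$ is $m+i-1-h_i$. This increases with $m$, and it is unchanged under $(m,i)\mapsto(m+L-n_\zeta,\,i+n_\zeta)$. Hence $i(m)$ is nondecreasing and $i(m+L-n_\zeta)=i(m)+n_\zeta$.

Consequently $m+i(m)$ increases from $-\infty$ to $\infty$ in steps of at most $n_\zeta+1\le2N$. It therefore takes a value in $\{-N+1,\dots,N\}$. For that $m$, the right side of (7) is at most $f(N)$. ∎

By Lemma 5, the map $c\mapsto y$ is injective. If $0\ne c\in\ker A_Z$, then for $|p|\le N$ only the omitted terms contribute to $y(p)$, so
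$$\operatorname{val}y(p)\ge\operatorname{val}M+f(N+1)>\operatorname{val}y .$$

Choose $c^1,\dots,c^r\in\ker A_Z$ successively, so that $y^\mu$ has valuation $0$, equals $1$ at some integer $p_\mu$, and vanishes at $p_1,\dots,p_{\mu-1}$. The exponential polynomials
$$\tilde y^\mu(p)=\sum_\alpha\alpha^p\,\tilde y^\mu_\alpha(p),\qquad\mu=1,\dots,r, \tag{8}$$
are then linearly independent and vanish for $|p|\le N$.

#### 6.2.3. Bounding the complexity of the limits

For $\alpha\in\mathbb C^*$, let $D(\alpha)$ be the rank of the matrix with entries $\tilde y^\mu_{\alpha\omega^\ell}(p+p')$. Its rows are indexed by $(\ell,p)$ and its columns by $(\mu,p')$, where $0\le\ell<r$ and $p,p'\ge0$.

**Lemma 6.** *For any $r\ge1$ and any $c^1,\dots,c^r\in\mathbb K^n$ with $\operatorname{val}y^\mu\ge0$, we have $\sum_\alpha D(\alpha)\le(r+1)n$.*

*Proof.* Fix $\zeta$, an offset $m_0\in\{0,\dots,r\}$ and a large integer $I$. Form a matrix $H$ with rows $(i,\ell,p)$ and columns $(i',\mu,p')$, where $0\le i,i'<I$. Its entries are $q^\theta y^\mu_{\zeta\omega^m}(p+p')$, with
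$$m=m_0+ri+\ell+i',\qquad \theta=\tfrac12\big[r(i'-i)^2+(r-1-2\ell)(i'-i)\big].$$

Since $|r-1-2\ell|<r$, we have $\theta>0$ for $i\ne i'$, while $\theta=0$ for $i=i'$. So $\tilde H$ is block diagonal, and
$$\operatorname{rank}\tilde H=\sum_{i<I}D(\zeta\omega^{m_0+(r+1)i}).$$

The mixed terms of $f(m)$ are $(ri+\ell)i'$, and those of $\theta$ are their negative. Hence $f(m)+\theta$ is a function of the row plus a function of the column. By (6), each pair $(j,h)$ then contributes a matrix of rank at most one to $H$.

The index $m$ ranges over an interval of length $(r+1)I+O(1)$. If $h$ is farther from this interval than a constant independent of $I$, the contribution of $(j,h)$ has positive valuation. Dropping these contributions does not change $\tilde H$. Reduction cannot increase rank, so
$$\operatorname{rank}\tilde H\le n_\zeta(r+1)I/L+O(1).$$

Sum over $m_0$, divide by $(r+1)I/L$, and let $I\to\infty$. This gives $\sum_{\alpha\in\zeta\langle\omega\rangle}D(\alpha)\le(r+1)n_\zeta$. Summing over cosets completes the proof. ∎

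#### 6.2.4. Counting roots

Return to the sequences (8). Let $d_\alpha=1+\max_\mu\deg\tilde y_\alpha^\mu$, with $d_\alpha=0$ if all these polynomials vanish, and let $d=\sum_\alpha d_\alpha$. Apply Lemma 6 with $r=1$ to a generic complex combination of the $c^\mu$. In that case $D(\alpha)=d_\alpha$, so $d\le2n<2L$.

Let $Q(z)=\prod_\alpha(z-\alpha)^{d_\alpha}$. By partial fractions, there are unique polynomials $P_\mu$ of degree less than $d$ such that
$$\tilde y^\mu_\alpha(p)=\operatorname{Res}_{z=\alpha}\,(z/\alpha)^pz^N\frac{P_\mu(z)}{Q(z)}\qquad\text{for all }\alpha,p.$$
The $P_\mu$ are linearly independent. For $p\ge-N$, the number $\tilde y^\mu(p)$ is the coefficient of $z^{-p-N-1}$ in the expansion of $P_\mu/Q$ at infinity. The $L$ consecutive zeros therefore give
$$\deg P_\mu\le d-L-1<L.$$

Consider $W(z)=\det[P_\mu(\omega^\ell z)]_{\ell,\mu}$. Changing the basis of the span of the $P_\mu$ multiplies $W$ by a nonzero constant. In a basis with distinct degrees, the leading coefficient of $W$ is a nonzero multiple of a Vandermonde determinant in the distinct numbers $\omega^{\deg P_\mu}$. So $W\neq0$ and $\deg W\le r(d-L-1)-\binom r2$. A basis with distinct orders at $0$ shows that $\operatorname{ord}_0W\ge\binom r2$. Hence
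$$\sum_{\alpha\ne0}\operatorname{ord}_\alpha W\le r(d-L-r). \tag{9}$$

Substituting $z\mapsto\omega^\ell z$ in the residue formula gives
$$\tilde y^\mu_{\alpha\omega^\ell}(p+p')=\omega^{\ell(N+1)}\operatorname{Res}_{z=\alpha}\,(z/\alpha)^{p+p'}z^N\frac{P_\mu(\omega^\ell z)}{Q(\omega^\ell z)}.$$
A linear combination of the columns defining $D(\alpha)$ corresponds to polynomials $g_1,\dots,g_r$. It vanishes exactly when $(z-\alpha)^{d_{\alpha\omega^\ell}}$ divides $\sum_\mu g_\mu(z)P_\mu(\omega^\ell z)$ for every $\ell$. So, with $\mathcal O=\mathbb C[[z-\alpha]]$, the number $D(\alpha)$ is the dimension of the image of
$$\mathcal O^r\xrightarrow{\ [P_\mu(\omega^\ell z)]\ }\mathcal O^r\longrightarrow\bigoplus_{\ell=0}^{r-1}\mathcal O/(z-\alpha)^{d_{\alpha\omega^\ell}}.$$
The first map has a cokernel of dimension $\operatorname{ord}_\alpha W$, and the second is onto. Therefore
$$D(\alpha)\ge\sum_\ell d_{\alpha\omega^\ell}-\operatorname{ord}_\alpha W .$$
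Summing over $\alpha$, and using Lemma 6 and (9), we get
$$(r+1)n\ge rd-r(d-L-r)=r(L+r).$$
This contradicts the choice of $(n,r)$. ∎

### 6.3. Proof of Theorem 2

Let $|S|\le s$ and let $B$ be in general position. Suppose that a different scene $(S',B')$ with $|S'|\le|S|$ gives the same data. Put $Z=S\cup S'$ and $e=|S\setminus S'|$. Then $|Z|\le s+e\le2s\le L-3$.

Extend $B$ and $B'$ to $Z$ by zero rows, and set $\Delta=B-B'$. Then $\Delta\neq0$ and $A_Z\Delta=0$. The $e$ rows of $\Delta$ indexed by $S\setminus S'$ are rows of $B$.

If $e\ge R$, then $\operatorname{rank}\Delta=R$. Proposition 1 gives $2s(R+1)\ge R(L+R)$, contrary to (4).

If $e<R$, then $\operatorname{rank}\Delta\ge\max(e,1)$. So the columns of $A_Z$ are dependent and have rank at most $s$. Some set of at most $s+1$ of them is then dependent. Proposition 1 with $r=1$ gives $2(s+1)\ge L+1$, again contrary to (4). ∎

### 6.4. Proof of Theorem 3

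We may assume that $X\neq0$. Suppose that $A_Z\Delta=0$, where $|Z|\le2s$ and the rows of $\Delta$ are in general position. Splitting $Z$ into two nearly equal parts gives two scenes with the same data, each with at most $s$ shifts and amplitudes in general position. The probe is then not universal.

(i) Choose $w\in\mathbb T$ with $X(\omega^pw)\neq0$ for all $p$, and take $L+R$ shifts with this $w$. Any $L$ of their atoms are independent, by Vandermonde's formula. So the kernel has dimension $R$. Any $R$ rows of a basis matrix $\Delta$ of the kernel are independent, since otherwise a nonzero kernel vector would be supported on $L$ points. Hence $L+R>2s$.

For the other parts we use combs of $m$ equally spaced Doppler shifts. By (2),
$$\frac1m\sum_{\gamma^m=1}\gamma^{-p_0}\,\mathbf a(\gamma z,w)_p=\begin{cases}z^pX(\omega^pw),&p\equiv p_0\pmod m,\\0,&\text{otherwise.}\end{cases} \tag{10}$$

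(ii) Take $m=N+1$, $p_0=0$ and $w\in\mathbb T$ with $X(w)=0$. The only multiple of $m$ in $[-N,N]$ is $0$, so these $N+1$ atoms sum to zero. For $R=1$, splitting gives $N+1>2s$, that is, $L\ge4s+1$.

For general $R$, put generic amplitude rows on $N$ of these shifts and a zero row on the last. Subtracting the first row from all $N+1$ rows leaves the data unchanged and gives another scene with $N$ shifts. Hence $s<N$, that is, $L\ge2s+3$.

(iii) Suppose $L<3s$. By (ii), the probe has no zero. Some residue class modulo $s$ meets $[-N,N]$ in at most two points, and so in a subset of some pair $\{p_0,p_0+s\}$. Put
$$\phi(w)=\frac{X(\omega^{p_0+s}w)}{X(\omega^{p_0}w)}.$$
A continuous real function on a circle is not injective, so $|\phi(w)|=|\phi(w')|$ for some $w\ne w'$. Choose $z,z'\in\mathbb T$ with $z^s\phi(w)=z'^s\phi(w')$. By (10) with $m=s$, the combs at $(z,w)$ and $(z',w')$ give the same data after one is multiplied by a nonzero scalar. They are different scenes with $s$ shifts each. ∎

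### 6.5. Proof of Theorem 4

For $M:\mathbb Z^2\to\mathbb C$, put $T_M=[\omega^{pk}M(p,k)]_{|p|,|k|\le N}$. If $M(p,k)=\sum_jc_jz_j^pw_j^k$, then $A_Zc=T_M\xi$.

Call a linear space of matrices *$r$-compressible* if each member has the form $C_1\Gamma+\Gamma'C_2$, for a fixed $C_1$ with $r$ columns and a fixed $C_2$ with $r$ rows. This property is preserved by passing to submatrices and by multiplying on either side by fixed matrices.

#### 6.5.1. Showing that failure gives a compressible space

Consider the variety of pairs $(c,Z)$, where $c\ne0$ and $Z$ consists of $2s$ distinct points of $(\mathbb C^*)^2$. Partition it into finitely many smooth strata on which $r=\operatorname{rank}T_M$ is constant. Lemma 1 gives $r\ge1$.

Suppose that the bad probes lie in no proper algebraic subset. Then, over some stratum, the bundle $\{(c,Z,\xi):T_M\xi=0\}$ projects dominantly to $\mathbb C^L$. The differential of this projection is therefore onto at some point. Let $V$ be the space of variations $\dot M$ along the stratum at that point.

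For every $\dot\xi$ there is $\dot M\in V$ with $T_{\dot M}\xi=-T_M\dot\xi$. Hence $\dim V\ge r$. Since the rank is constant, $T_{\dot M}$ maps $\ker T_M$ into $\operatorname{ran}T_M$. So $T_V$ is $r$-compressible.

The space $V$ lies in the span $E$ of the functions $z_j^pw_j^k$, $pz_j^pw_j^k$ and $kz_j^pw_j^k$. This span has dimension at most $e:=6s$, and it is invariant under the shifts $\sigma_gM=M(\cdot+g)$.

Put $L'=L-3e$, and let $T'_M$ be the leading $L'\times L'$ corner of $T_M$. For $g\in[0,3e)^2$, the matrix $T'_{\sigma_gM}$ is a submatrix of $T_M$, up to diagonal factors independent of $M$. Thus each space $T'_{\sigma_gV}$ is $r$-compressible.

#### 6.5.2. Averaging over shifts

Identify $E$ with a coordinate space. For $g\in[0,2e)^2$, let $J_g$ be a basis matrix of $\sigma_gV$. For $Q\succ0$, put
$$Q_g=J_g(J_g^{H}Q^{-1}J_g)^{-1}J_g^{H}.$$
Then $0\preceq Q_g\preceq Q$ and $\operatorname{tr}(Q^{-1}Q_g)=\dim V$.

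For $\epsilon>0$, map $Q$ to $\sum_gQ_g+\epsilon I$, normalized to trace one. This map preserves the compact convex set
$$\Big\{Q:\ \operatorname{tr}Q=1,\ Q\succeq\frac{\epsilon}{4e^2+\epsilon e}\,I\Big\}.$$
Brouwer's theorem gives $Q$ with $\sum_gQ_g+\epsilon I=\lambda Q$, where $\lambda\le4e^2+\epsilon e$. Multiplying by $Q^{-1}$ and taking traces gives $\lambda\ge4er$.

Let $\epsilon\to0$ along a subsequence. We obtain $Q\neq0$ and matrices $0\preceq Q_g\preceq Q$ with range in $\sigma_gV$, such that $\sum_gQ_g=\lambda Q$ and $\lambda\ge4er$. Set $Q_g=0$ for all other $g$, and define
$$Q'=\sum_{h\in[0,e)^2}\sigma_hQ\sigma_h^H,\qquad Q'_g=\sum_{h\in[0,e)^2}\sigma_hQ_{g-h}\sigma_h^H\quad(g\in[0,3e)^2).$$
Again $Q'_g\preceq Q'$, the range of $Q'_g$ lies in $\sigma_gV$, and $\sum_gQ'_g=\lambda Q'$.

By the Cayley–Hamilton theorem, the range of $Q'$ is shift-invariant. It therefore contains a joint eigenfunction $M=z^pw^k$. For this $M$, the matrix $T'_M$ is a scaled Vandermonde matrix and is invertible.

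#### 6.5.3. Scaling

We use the following consequence of Gurvits's operator scaling theorem [14]. Suppose that the span of square matrices $T_i$ contains an invertible matrix. Then for each $\delta>0$ there are invertible $P_1,P_2$ such that $\hat T_i=P_1T_iP_2$ satisfy
$$\sum_i\hat T_i\hat T_i^H=I,\qquad\sum_i\hat T_i^H\hat T_i\preceq(1+\delta)I.$$

Write $Q'=\sum_iM_iM_i^H$, apply this to $T_i=T'_{M_i}$, and put $\hat T_M=P_1T'_MP_2$. For any positive semidefinite matrix $\sum_iM_iM_i^H$ on $E$, the sums $\sum_i\hat T_{M_i}\hat T_{M_i}^H$ and $\sum_i\hat T_{M_i}^H\hat T_{M_i}$ depend on it linearly and monotonically. Call their common trace its *mass*. The mass of $Q'$ is $L'$.

For $Q'_g$, both sums are at most $(1+\delta)I$. Compressibility gives orthogonal projections $\Pi_1,\Pi_2$ of rank at most $r$ with $(I-\Pi_1)\hat T_M(I-\Pi_2)=0$ for all $M\in\sigma_gV$. For such $M$,
$$\|\hat T_M\|_F^2\le\|\Pi_1\hat T_M\|_F^2+\|\hat T_M\Pi_2\|_F^2 .$$
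So the mass of $Q'_g$ is at most $2r(1+\delta)$.

Summing over the $9e^2$ values of $g$ and letting $\delta\to0$ gives $4erL'\le18e^2r$. Thus $L=L'+3e\le7.5e=45s$, a contradiction.

Finally, a nonzero polynomial in the samples of the probe vanishes with probability zero under either Gaussian law. Independence of any $2s$ atoms gives identifiability. ∎
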